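\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{conjecture}[theorem]{Conjecture}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Ebar}{\overline{\mathcal{E}}}
\newcommand{\Bbar}{\overline{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{s}

\begin{document}

\title{Local maximizers of the Bregman divergence\\ and a conjecture of Rauh and Mat\'u\v s}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
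Rauh and Mat\'u\v s related the global maximizers of the divergence from a Bregman
family to those of a function on the kernel of the design matrix. For local
maximizers their result depends on a uniqueness conjecture. The conjecture is shown
to be false in general, and to be true for all reference measures precisely when the
generator has a strictly concave derivative. In that case the critical points, the
local maximizers and the global maximizers of the two problems are in bijection.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $\Pcal(Z)$ be the simplex of probability measures (pm's) on a finite set $Z$.
Convex functions $\beta_z$, $z\in Z$, called generators, determine a Bregman
divergence $B$. Together with a statistic $f:Z\to\Rb^d$ they determine a Bregman
family $\Ecal\subseteq\Pcal(Z)$; see Section~\ref{sec:prelim}. This paper is about
the following problem from~\cite{RM}:

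\begin{problem}\label{prob:B}
Find the local and global maximizers of $B(P,\Ecal)=\inf_{Q\in\Ecal}B(P,Q)$
on~$\Pcal(Z)$.
\end{problem}

In the classical case, $B$ is the information divergence and $\Ecal$ is an
exponential family. There the problem goes back to Ay~\cite{Ay}, and its first order
conditions were found by Mat\'u\v s~\cite{Matus}. Rauh~\cite{Rauh} translated it into
the maximization of an explicit function on the space $\Ncal$ of all $u\in\Rb^Z$ with
$\sum_z u(z)=0$ and $\sum_z u(z)f(z)=0$. Mat\'u\v s and Rauh~\cite{MR} proved that
this translation is one-to-one on critical points, on local maximizers and on global
maximizers. For a more recent algorithmic approach see~\cite{AH}.

The Bregman version of the second problem was introduced in~\cite{RM}. Each
$u\in\Ncal\setminus\{0\}$ determines a Bregman family $\Fcal_u\supseteq\Ecal$ of
codimension one. Let $\Pcal_u^+$ be the side of $\Fcal_u$ into which $u$ points, and
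let $\Bbar(u)$ be the maximum of $B(\cdot,\Fcal_u)$ on $\Pcal_u^+$.

\begin{problem}\label{prob:Bbar}
Find the local and global maximizers of $\Bbar$ on $\Ncal\setminus\{0\}$.
\end{problem}

By \cite[Theorem~5.1]{RM}, the two problems have the same maximal value, and a global
maximizer of either one yields a global maximizer of the other. The criticality
conditions of $\Bbar$ were left open. The analogous result on local maximizers,
\cite[Theorem~5.5]{RM}, assumes the following statement:

\begin{conjecture}[{\cite[Conjecture~4.3]{RM}}]\label{conj}
On $\Pcal_u^+$, the function $B(\cdot,\Fcal_u)$ has exactly one local maximizer.
\end{conjecture}

To our knowledge, this had been verified only in the classical case
(\cite[Section~6]{Rauh}; see also \cite[Corollary~14]{AH}).

The present paper settles the conjecture and determines how far the classical
correspondence extends. If the derivatives $\beta_z'$ are strictly concave, then the
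conjecture holds, and the critical points, local maximizers and global maximizers of
the two problems are in bijection (Theorem~\ref{thm:main}). This covers, for
instance, the Tsallis entropies of all orders in $(0,1]$. In general the conjecture
fails, already on three points (Example~\ref{ex:counter}). For a generator combined
with arbitrary reference measures, strict concavity of the derivative is in fact
necessary, both for the conjecture and for the bijection. If the derivative is not
concave, then the conclusion of \cite[Theorem~5.5]{RM} fails as well
(Theorem~\ref{thm:converse}). Finally, the critical points and local maximizers of
$\Bbar$ are characterized for all generators (Theorem~\ref{thm:general}).

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:Bbar} computes the
derivatives of $\Bbar$ and contains the results that need no concavity.
Section~\ref{sec:codim} treats the conjecture, and Section~\ref{sec:equiv} proves the
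main theorem. Section~\ref{sec:necessity} gives the converse, together with a
criterion for a single fixed divergence. Section~\ref{sec:classical} discusses the
classical case and further examples.

\section{Preliminaries: projections and critical points}
\label{sec:prelim}

A \emph{generator} is a continuous, strictly convex function
$\beta:[0,\infty)\to\Rb$ that is differentiable on $(0,\infty)$, with
$\beta'(0+)=-\infty$ and $\beta'(+\infty)=+\infty$. This is the setting of~\cite{RM},
where strict convexity and finiteness at $0$ are used tacitly. Fix generators
$\beta_z$, $z\in Z$. Each $l_z\triangleq\beta_z'$ is an increasing homeomorphism
$(0,\infty)\to\Rb$, with inverse~$e_z$. Put
\[
H(P)\triangleq\sum_z\beta_z(P(z)),\qquad
\Rb^Z_0\triangleq\Big\{u\in\Rb^Z:\sum_z u(z)=0\Big\}.
\]
The support of a vector $w$ is $\supp(w)$, and $w^+,w^-$ are its positive and
negative parts. Whenever $\supp(w)\subseteq\supp(Q)$, write
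$\ip{l(Q)}{w}\triangleq\sum_{z\in\supp(w)}l_z(Q(z))w(z)$. For
$\supp(P)\subseteq\supp(Q)$ the Bregman divergence is
$B(P,Q)=H(P)-H(Q)-\ip{l(Q)}{P-Q}$.

The \emph{Bregman family} $\Ecal$ of $f$ consists of all pm's of the form
$z\mapsto e_z(\ip{\vartheta}{f(z)}-r)$ with $\vartheta\in\Rb^d$ and $r\in\Rb$. It
depends on $f$ only through $\Ncal$, and every subspace of $\Rb_0^Z$ occurs as
$\Ncal$. Throughout, $\Ncal\neq\{0\}$. The \emph{fibre} of $P$ is
$(P+\Ncal)\cap\Pcal(Z)$. The following facts are taken from
\cite[Propositions~2.2 and~2.3, Corollary~2.6]{RM}.

\begin{proposition}
The fibre of $P$ meets the closure $\Ebar$ in exactly one point $\Pi_P$. This point
depends continuously on $P$ and is the unique minimizer of $H$ on the fibre.
Moreover,
\begin{equation}\label{eq:max}
B(P,\Ecal)=H(P)-H(\Pi_P)=\max\{H(P)-H(Q):Q\in\Pcal(Z),\ P-Q\in\Ncal\}.
\end{equation}
\end{proposition}

Let $\Psi(P)\triangleq P-\Pi_P$. Call $F\subseteq Z$ \emph{facial} if every
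$w\in\Ncal$ that is nonnegative outside $F$ vanishes outside~$F$.

\begin{lemma}\label{lem:closure}
A pm $Q$ lies in $\Ebar$ if and only if $\supp(Q)$ is facial and $\ip{l(Q)}{w}=0$ for
all $w\in\Ncal$ with $\supp(w)\subseteq\supp(Q)$. In that case $\supp(Q)$ contains
the support of every pm in the fibre of~$Q$.
\end{lemma}

\begin{proof}
A direction $w\in\Ncal$ leads from $Q$ into its fibre if and only if $w\ge0$ outside
$\supp(Q)$. If such a $w$ does not vanish there, then the one-sided derivative of $H$
along $w$ is $-\infty$. Otherwise the derivative is $\ip{l(Q)}{w}$, and $-w$ also
leads into the fibre. By convexity, $Q$ minimizes $H$ on its fibre if and only if all
these derivatives are nonnegative. For the last claim take $w=P-Q$ with $P$ in the
fibre.
\end{proof}

A pm $P\notin\Ebar$ is a \emph{critical point} of $B(\cdot,\Ecal)$ if
$l_z(P(z))-l_z(\Pi_P(z))$ is constant on $\supp(P)$. The next lemma is essentially
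\cite[Theorem~3.2 and Corollary~3.3]{RM}.

\begin{lemma}\label{lem:critical}
Every local maximizer of $B(\cdot,\Ecal)$ is critical. If $P$ is critical and
$u=\Psi(P)$, then $\supp(P)=\supp(u^+)$ and $\supp(\Pi_P)=\supp(u)$.
\end{lemma}

\begin{proof}
Let $P$ be a local maximizer. Every neighbourhood of $P$ contains two points of a
common fibre, hence a point outside $\Ebar$. Thus $B(P,\Ecal)>0$. Let $w\in\Rb_0^Z$
with $\supp(w)\subseteq\supp(P)$. By~\eqref{eq:max},
$H(P+\epsilon w)-H(\Pi_P+\epsilon w)\le B(P+\epsilon w,\Ecal)$ for small
$|\epsilon|$, with equality at $\epsilon=0$. So the left side has a local maximum at
$0$, and $\ip{l(P)-l(\Pi_P)}{w}=0$. Hence $P$ is critical.

If $P$ is critical, then the constant is positive, because $P(z)>\Pi_P(z)$ for some
$z$. Therefore $u>0$ on $\supp(P)$, while $u=-\Pi_P$ elsewhere.
\end{proof}

\section{The function $\Bbar$ and its criticality conditions}
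\label{sec:Bbar}

For $u\in\Rb_0^Z\setminus\{0\}$ let $\Fcal_u$ be the Bregman family belonging to the
subspace $\Rb u$, and write $\Pi^u_P$ for the projection of $P$ to its closure. The
set
\[
\Pcal_u^+\triangleq\{P\in\Pcal(Z):P-\Pi_P^u\in\Rb_{>0}\,u\}
\]
is open in $\Pcal(Z)$, and $\Bbar(u)\triangleq\sup_{P\in\Pcal_u^+}B(P,\Fcal_u)$
depends only on the ray $\Rb_{>0}\,u$.

It is convenient to let a pm and its projection vary independently. A \emph{$u$-pair}
of \emph{length} $t\ge0$ is a pair $(P,Q)$ of pm's with $P-Q=tu$. It is
\emph{optimal} if it maximizes $H(P)-H(Q)$ among the $u$-pairs of all lengths. It is
\emph{stationary} if $t>0$, $\supp(P)=\supp(u^+)$, $\supp(Q)=\supp(u)$, and if for
some number $c$, necessarily positive,
\begin{gather}
l_z(P(z))-l_z(Q(z))=c\quad\text{for all }z\in\supp(u^+),\label{eq:S1}\\
\ip{l(Q)}{u}=0.\label{eq:S2}
\end{gather}

\begin{lemma}\label{lem:pairs}
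\begin{enumerate}
\item If $P$ is a critical point of $B(\cdot,\Ecal)$, then $(P,\Pi_P)$ is a
stationary $\Psi(P)$-pair. The stationary $u$-pairs are the pairs $(P,\Pi^u_P)$ in
which $P\in\Pcal_u^+$ is a critical point of $B(\cdot,\Fcal_u)$.
\item Optimal $u$-pairs exist and satisfy $H(P)-H(Q)=\Bbar(u)>0$. They are the pairs
$(P,\Pi^u_P)$ in which $P$ maximizes $B(\cdot,\Fcal_u)$ on $\Pcal_u^+$. In
particular, they are stationary.
\item If $u_n\to u\ne0$, then every accumulation point of a sequence of optimal
$u_n$-pairs is an optimal $u$-pair.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim of 1.\ follows from Lemmas~\ref{lem:closure} and~\ref{lem:critical},
and it applies in particular to $\Ecal=\Fcal_u$. Conversely, let $(P,Q)$ be a
stationary $u$-pair. Since $\supp(u)$ is facial for $\Fcal_u$,
equation~\eqref{eq:S2} gives $Q=\Pi_P^u$, and then \eqref{eq:S1} says that $P$ is
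critical.

Scale $u$ so that $u^+$ and $u^-$ are pm's. A $u$-pair satisfies
$P=tu^++\min(P,Q)$ and $Q=tu^-+\min(P,Q)$. Thus the $u$-pairs are exactly the pairs
\begin{equation}\label{eq:param}
\big(tu^++(1-t)R,\ tu^-+(1-t)R\big),\qquad (t,R)\in[0,1]\times\Pcal(Z).
\end{equation}
So $H(P)-H(Q)$ is a continuous function of $(u,t,R)$, to be maximized over a fixed
compact set of $(t,R)$. This proves existence and statement~3.

The maximum is positive, since the derivative of $H$ at $u^+$ along $-u$ is
$-\infty$. If a $u$-pair has $H(Q)<H(P)$, then by convexity $\Pi^u_P$ lies on the
same side of $P$ as $Q$. Hence $P\in\Pcal_u^+$ and $H(P)-H(Q)\le B(P,\Fcal_u)$, with
equality only for $Q=\Pi^u_P$. As $(P,\Pi_P^u)$ is a $u$-pair for every
$P\in\Pcal_u^+$, the description of the optimal pairs follows. They are stationary by
1.\ and Lemma~\ref{lem:critical}, because $\Pcal_u^+$ is open.
\end{proof}

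Together with~\eqref{eq:max}, the lemma gives the two inequalities of
\cite[Theorem~5.2]{RM}:
\begin{align}
B(P,\Ecal)&\le\Bbar(\Psi(P))&&\text{for }P\notin\Ebar,\label{eq:up}\\
\Bbar(u)&\le B(P,\Ecal)&&\text{for $u\in\Ncal\setminus\{0\}$ and each optimal
$u$-pair $(P,Q)$.}\label{eq:down}
\end{align}

The next result is a formula of Danskin's type~\cite{Danskin}. Since the constraint
depends on $u$, a direct proof is given.

\begin{proposition}\label{prop:derivative}
Let $u,w\in\Rb_0^Z$ with $u\neq0$ and $\supp(w)\subseteq\supp(u)$. Then
\[
\Bbar{}'(u;w)\triangleq\lim_{\epsilon\downarrow0}
\frac{\Bbar(u+\epsilon w)-\Bbar(u)}{\epsilon}=\max\ t\,\ip{l(Q)}{w},
\]
where the maximum runs over the optimal $u$-pairs $(P,Q)$ and $t$ is the length of
the pair.
\end{proposition}

\begin{proof}
Let $(P,Q)$ be an optimal $u$-pair. Since $\supp(Q)=\supp(u)$, the pair
$(P,Q-\epsilon tw)$ is a $(u+\epsilon w)$-pair for small $\epsilon$. Thus
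$\Bbar(u+\epsilon w)-\Bbar(u)\ge H(Q)-H(Q-\epsilon tw)$, and the lower limit of the
quotient is at least $t\ip{l(Q)}{w}$.

Now let $\epsilon_n\downarrow0$ realize the upper limit, and choose optimal
$(u+\epsilon_nw)$-pairs $(P_n,Q_n)$ of lengths $t_n$. Along a subsequence they
converge to an optimal $u$-pair $(P,Q)$ of length $t=\lim t_n$. For large $n$,
$(P_n,Q_n+\epsilon_nt_nw)$ is a $u$-pair, so
\[
\Bbar(u+\epsilon_nw)-\Bbar(u)\le H(Q_n+\epsilon_nt_nw)-H(Q_n).
\]
By the mean value theorem, the right side divided by $\epsilon_n$ tends to
$t\ip{l(Q)}{w}$.
\end{proof}

Call $u\in\Ncal\setminus\{0\}$ a \emph{critical point} of $\Bbar$ if $\supp(u)$ is
facial and $\Bbar{}'(u;w)=0$ for all $w\in\Ncal$ with $\supp(w)\subseteq\supp(u)$.
Maximizers of $\Bbar$ always refer to the domain $\Ncal\setminus\{0\}$.

\begin{theorem}\label{thm:general}
For arbitrary generators and $u\in\Ncal\setminus\{0\}$:
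\begin{enumerate}
\item $u$ is a critical point of $\Bbar$ if and only if $Q=\Pi_P$ for every optimal
$u$-pair $(P,Q)$.
\item $u$ is a local maximizer of $\Bbar$ if and only if $u$ is critical and, for
every optimal $u$-pair $(P,Q)$, the pm $P$ is a local maximizer of $B(\cdot,\Ecal)$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. By Proposition~\ref{prop:derivative}, $\Bbar{}'(u;w)$ and $\Bbar{}'(u;-w)$ both
vanish if and only if $\ip{l(Q)}{w}=0$ for all optimal pairs. These pairs have
$\supp(Q)=\supp(u)$. By Lemma~\ref{lem:closure}, $u$ is therefore critical if and
only if $Q\in\Ebar$ for all of them.

2. The ``only if'' part follows the arguments of
\cite[Lemma~5.4 and Theorem~5.5]{RM}. Let $u$ be a local maximizer, and let $(P,Q)$
be an optimal $u$-pair of length~$t$. Suppose that $Q\ne\Pi_P$, and put
$Q_\epsilon=(1-\epsilon)Q+\epsilon\Pi_P$. The vectors
$u_\epsilon=(P-Q_\epsilon)/t\in\Ncal$ tend to $u$ as $\epsilon\downarrow0$, and
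$\Bbar(u_\epsilon)\ge H(P)-H(Q_\epsilon)>\Bbar(u)$. This is impossible, so $Q=\Pi_P$.
Hence $u$ is critical. If $R$ is close to $P$, then $\Psi(R)/t$ is close to $u$, and
\eqref{eq:up} gives $B(R,\Ecal)\le\Bbar(\Psi(R))\le\Bbar(u)=B(P,\Ecal)$.

For the converse, let $u$ be critical, and suppose that $u_n\to u$ in $\Ncal$ with
$\Bbar(u_n)>\Bbar(u)$. Along a subsequence, optimal $u_n$-pairs $(P_n,Q_n)$ converge
to an optimal $u$-pair $(P,Q)$. By \eqref{eq:down} and 1.,
\[
B(P_n,\Ecal)\ge\Bbar(u_n)>\Bbar(u)=B(P,\Ecal).
\]
So $P$ is not a local maximizer.
\end{proof}

\section{Bregman families of codimension one}
\label{sec:codim}

Without a further assumption, Conjecture~\ref{conj} fails even for global maximizers.

\begin{example}\label{ex:counter}
Let $Z=\{1,2,3\}$, $u=(1,1,-2)$, and $\beta_z(x)=\beta(x)=x\ln x+2x^3$ for all~$z$.
Suppose that there is only one optimal $u$-pair $(P,Q)$. Then $P$ has support
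$\{1,2\}$ and is invariant under exchanging $1$ and $2$. So
$P=(\frac12,\frac12,0)$, and $Q=\Pi^u_P=(\frac13,\frac13,\frac13)$. Adding
$(\epsilon,-\epsilon,0)$ to both pm's gives another $u$-pair and changes $H(P)-H(Q)$
by
\[
\big(\beta''(\tfrac12)-\beta''(\tfrac13)\big)\epsilon^2+o(\epsilon^2)
=(8-7)\epsilon^2+o(\epsilon^2).
\]
This contradicts optimality. Hence $B(\cdot,\Fcal_u)$ has at least two global
maximizers on~$\Pcal_u^+$.
\end{example}

In the example, $\beta''$ is larger at $\frac12$ than at $\frac13$. Uniqueness is
restored when the slopes of the functions $l_z$ decrease.

\begin{theorem}\label{thm:unique}
Let $u\in\Rb_0^Z\setminus\{0\}$, and let $l_z$ be strictly concave on $(0,1]$ for all
$z\in\supp(u^+)$. Then there is exactly one stationary $u$-pair. Thus
$B(\cdot,\Fcal_u)$ has exactly one critical point in $\Pcal_u^+$, and
Conjecture~\ref{conj} holds for~$u$.
\end{theorem}

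The theorem rests on a comparison of two stationary pairs, for which concavity
suffices.

\begin{lemma}\label{lem:compare}
Let $l_z$ be concave on $(0,1]$ for all $z\in\supp(u^+)$. Then any two stationary
$u$-pairs $(P,Q)$ and $(P',Q')$ have the same length. If $P(z)\ne P'(z)$, then $l_z$
is affine on the smallest interval $I_z$ that contains $P(z),Q(z),P'(z),Q'(z)$.
\end{lemma}

\begin{proof}
Let $S=\supp(u^+)$, and scale $u$ so that $\sum_{z\in S}u(z)=1$. Let the lengths be
$t\le t'$, and let $c,c'$ be the constants in~\eqref{eq:S1}. Put $\gamma=c/t>0$ and
$\gamma'=c'/t'$. For $z\in S$ and $0<q<p\le1$, the slope
$m_z[q,p]=(l_z(p)-l_z(q))/(p-q)$ is nonincreasing in each endpoint.
By~\eqref{eq:S1},
\[
m_z[Q(z),P(z)]=\frac{\gamma}{u(z)},\qquad m_z[Q'(z),P'(z)]=\frac{\gamma'}{u(z)}.
\]
Since $P$ and $P'$ are pm's on $S$, some $z_0\in S$ has $P'(z_0)\le P(z_0)$. From
$t\le t'$ follows $Q'(z_0)\le Q(z_0)$. Comparing the slopes at $z_0$ gives
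$\gamma'\ge\gamma$.

The main step is the inequality
\begin{equation}\label{eq:key}
u(z)\big[l_z(Q'(z))-l_z(Q(z))\big]\le\gamma\,\big[Q'(z)-Q(z)\big],\qquad z\in S.
\end{equation}
If $Q'(z)<Q(z)$, it follows from $m_z[Q'(z),Q(z)]\ge m_z[Q(z),P(z)]$. If
$Q'(z)>Q(z)$, then also $P'(z)>P(z)$, and
\[
\frac{\gamma}{u(z)}=m_z[Q(z),P(z)]\ge m_z[Q(z),P'(z)]\ge m_z[Q'(z),P'(z)]
=\frac{\gamma'}{u(z)}.
\]
As $\gamma'\ge\gamma$, equality holds throughout. So the points of the graph of $l_z$
over $Q(z)<P(z)<P'(z)$ are collinear. By concavity, $l_z$ is affine on
$[Q(z),P'(z)]=I_z$ with slope $\gamma/u(z)$, and \eqref{eq:key} holds with equality.

For $z\in\supp(u^-)$ one has $Q'(z)=t'|u(z)|\ge t|u(z)|=Q(z)$, so the left side of
\eqref{eq:key} is nonpositive for these~$z$. Summing over $\supp(u)$ and
using~\eqref{eq:S2} yields
\[
0=\ip{l(Q')-l(Q)}{u}\le\gamma\sum_{z\in S}\big[Q'(z)-Q(z)\big]=\gamma\,(t-t').
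\]
Hence $t=t'$ and $P'-P=Q'-Q$. The last claim has been shown when $Q'(z)>Q(z)$. Since
the lengths agree, the other case follows by exchanging the two pairs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
A strictly concave function is affine on no interval. By Lemma~\ref{lem:compare},
there is at most one stationary pair. The rest follows from
Lemmas~\ref{lem:critical} and~\ref{lem:pairs}.
\end{proof}

\section{Equivalence of the critical points and of the maximizers}
\label{sec:equiv}

Say that Problems~\ref{prob:B} and~\ref{prob:Bbar} are \emph{fully equivalent} for
$\Ecal$ if the following holds:
\begin{enumerate}
\item The map $P\mapsto\Rb_{>0}\Psi(P)$ is a bijection from the critical points of
$B(\cdot,\Ecal)$ onto the rays of critical points of $\Bbar$, and
$\Bbar(\Psi(P))=B(P,\Ecal)$ for critical~$P$.
\item It restricts to a bijection between the local maximizers.
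\item It restricts to a bijection between the global maximizers.
\end{enumerate}

\begin{theorem}\label{thm:main}
Let all $l_z$ be strictly concave on $(0,1]$. Then the two problems are fully
equivalent for every Bregman family. The inverse bijection is given by the continuous
map $\Phi$ that sends $u$ to the unique maximizer of $B(\cdot,\Fcal_u)$
on~$\Pcal_u^+$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:unique}, each $u$ has exactly one stationary pair, and nothing
else about the generators will be used. By Lemma~\ref{lem:pairs}, this pair is the
only optimal one, its first component is $\Phi(u)$, and $\Phi$ is continuous.

Let $P$ be critical, and let $u=\Psi(P)$. Then $(P,\Pi_P)$ is a stationary $u$-pair,
hence the optimal one. Thus $\Phi(u)=P$ and $\Bbar(u)=B(P,\Ecal)$, and $u$ is
critical by Theorem~\ref{thm:general}. Conversely, let $u$ be critical, with optimal
pair $(P,Q)$ of length $t>0$. Then $Q=\Pi_P$, so $\Psi(\Phi(u))=tu$, and $P$ is
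critical by~\eqref{eq:S1}. This proves property~1.

The local maximizers of both problems are critical. Hence property~2 follows from the
second part of Theorem~\ref{thm:general}. By \eqref{eq:up} and \eqref{eq:down} the two
maximal values agree, which gives property~3.
\end{proof}

If the $l_z$ are concave but have affine pieces, then $\Psi$ need not be injective on
the maximizers (see Theorem~\ref{thm:converse}). It still preserves those local
maximizers whose projection has full support.

\begin{proposition}\label{prop:concave}
Let all $l_z$ be concave on $(0,1]$. If $P$ is a local maximizer of $B(\cdot,\Ecal)$
with $\supp(\Pi_P)=Z$, then $\Psi(P)$ is a local maximizer of~$\Bbar$.
\end{proposition}

\begin{proof}
Put $Q=\Pi_P$ and $u=P-Q$. The $u$-pair $(P,Q)$ is stationary, with some
constant~$c$. Let $(P',Q')$ be any optimal $u$-pair. By Theorem~\ref{thm:general} it
suffices to show that $Q'=\Pi_{P'}$ and that $P'$ is a local maximizer.

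By Lemma~\ref{lem:compare}, $(P',Q')=(P+\delta,Q+\delta)$, where
$\supp(\delta)\subseteq\supp(u^+)$ and $l_z$ is affine on $I_z$ with slope $c/u(z)$
for $z\in\supp(\delta)$. Define the linear form
$L(v)=c\sum_{z\in\supp(\delta)}\delta(z)v(z)/u(z)$. Then
\begin{equation}\label{eq:L}
\ip{l(R)-l(R')}{\delta}=L(R-R')\quad
\text{if $R(z),R'(z)\in I_z$ for all $z\in\supp(\delta)$.}
\end{equation}
Since $L(u)=0$, it follows that $H(P+s\delta)-H(Q+s\delta)=B(P,\Ecal)$ for
$0\le s\le1$.

Let $U$ be an open neighbourhood of $P$ on which $B(\cdot,\Ecal)\le B(P,\Ecal)$, and
fix $s_0\in(0,1)$ with $P+s_0\delta\in U$. By~\eqref{eq:max}, $Q+s_0\delta$ is the
projection of $P+s_0\delta$. All pm's $Q+s\delta$ with $0\le s\le1$ have full
support. So Lemma~\ref{lem:closure} gives
\[
0=\ip{l(Q+s_0\delta)-l(Q)}{v}=s_0L(v)\qquad\text{for all }v\in\Ncal.
\]
Consequently $\ip{l(Q')}{v}=L(v)=0$ on $\Ncal$. Hence $Q'=\Pi_{P'}$ and
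$B(P',\Ecal)=B(P,\Ecal)$.

For $R$ close to $P'$, consider $h(s)=H(R+s\delta)-H(\Pi_R+s\delta)$ on $[s_0-1,0]$.
This function is concave, because $R>\Pi_R$ on $\supp(\delta)$ and the $l_z$ are
concave. For $z\in\supp(\delta)$, the numbers $(P+s_0\delta)(z)$ and
$(Q+s_0\delta)(z)$ are interior points of $I_z$. Thus \eqref{eq:L} applies at
$s=s_0-1$ and gives $h'(s_0-1)=L(R-\Pi_R)=0$. Since $R+(s_0-1)\delta\in U$,
\[
B(R,\Ecal)=h(0)\le h(s_0-1)\le B(R+(s_0-1)\delta,\Ecal)\le B(P',\Ecal).\qedhere
\]
\end{proof}

\section{Necessity of the concavity assumption}
\label{sec:necessity}

A generator $\beta$ and a reference measure $\nu:Z\to(0,\infty)$, not necessarily
normalized, define the generators
\[
\beta_z(x)=\nu(z)\,\beta\big(x/\nu(z)\big),\qquad l_z(x)=\beta'\big(x/\nu(z)\big).
\]
The Bregman families obtained in this way, for arbitrary $Z$, $\nu$ and $f$, will be
called \emph{$\beta$-families}. For $\beta(x)=x\ln x$ they are the exponential
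families. For such classes, the assumptions in Section~\ref{sec:equiv} cannot be
weakened.

\begin{theorem}\label{thm:converse}
Let $\beta$ be a generator.
\begin{enumerate}
\item The following are equivalent:
\begin{enumerate}
\item $\beta'$ is strictly concave on $(0,\infty)$.
\item The two problems are fully equivalent for every $\beta$-family.
\item Conjecture~\ref{conj} holds for all $Z$, $\nu$ and $u$.
\item For $|Z|=3$, $u=(1,1,-2)$ and every $\nu$, the function $B(\cdot,\Fcal_u)$ has
only one global maximizer on $\Pcal_u^+$.
\end{enumerate}
\item $\beta'$ is concave if and only if, for every $\beta$-family, $\Psi$ maps all
local maximizers $P$ with $\supp(\Pi_P)=Z$ to local maximizers of $\Bbar$. If
$\beta'$ is not concave, then there is a $\beta$-family with $|Z|=4$ and such a $P$
for which $\Psi(P)$ is not even critical.
\end{enumerate}
\end{theorem}

The proof detects concavity through the second differences
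$\Delta_\epsilon(x)\triangleq\beta(x+\epsilon)+\beta(x-\epsilon)-2\beta(x)$.

\begin{lemma}\label{lem:Delta}
Let $0<M\le\infty$. If $\Delta_\epsilon(x)\le\Delta_\epsilon(y)$ whenever
$0<\epsilon<y<x<M$, then $\beta'$ is concave on $(0,M)$. If the inequality is always
strict, then $\beta'$ is strictly concave there.
\end{lemma}

\begin{proof}
Taking $x=y+h$ shows that the continuous function $y\mapsto(\beta(y+h)-\beta(y))/h$
is midpoint concave on $(0,M-h)$, hence concave. Let $h\downarrow0$. If $\beta'$ is
affine on an interval, then for small $\epsilon$ the function $\Delta_\epsilon$ is
constant on a subinterval.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
1. Theorem~\ref{thm:main} gives (a)$\Rightarrow$(b). For $\Ecal=\Fcal_u$, the map
$\Psi$ sends all of $\Pcal_u^+$ to one ray, whence (b)$\Rightarrow$(c). Clearly
(c)$\Rightarrow$(d).

Assume (d), and let $0<\epsilon<y<x$. Put
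\begin{equation}\label{eq:atau}
a=\frac1{2x},\qquad\tau=\frac12-ay>0,
\end{equation}
and $\nu=(a,a,2\tau/y)$. The pm $Q=y\nu$ minimizes $H$ on $\Pcal(Z)$, since
$l_z(Q(z))$ does not depend on~$z$. For $P=(\frac12,\frac12,0)$ one has
$P-Q=\tau u$, so $Q=\Pi^u_P$. By symmetry, as in Example~\ref{ex:counter}, $(P,Q)$ is
the unique optimal $u$-pair. Adding $a\epsilon(-1,1,0)$ to both pm's changes
$H(P)-H(Q)$ by $a[\Delta_\epsilon(x)-\Delta_\epsilon(y)]$. This number must be
negative, and Lemma~\ref{lem:Delta} gives~(a).

\medskip
2. One direction is Proposition~\ref{prop:concave}. Suppose that $\beta'$ is not
concave. By Lemma~\ref{lem:Delta} there are $0<\epsilon<y<x$ with
$\Delta_\epsilon(x)>\Delta_\epsilon(y)$. Let $Z=\{1,2,3,4\}$ and
$\nu=(a,a,\tau/y,\tau/y)$, with $a,\tau$ as in~\eqref{eq:atau}. Again,
$Q_*=y\nu$ minimizes $H$ on $\Pcal(Z)$. For $0<\eta<1$ let $\Ncal$ be spanned by
\[
g=(1,1,-2,0)\qquad\text{and}\qquad g'=(1+\eta,1-\eta,0,-2).
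\]

\emph{Step 1: a local maximizer on an edge.} Write $P_p=(p,1-p,0,0)$ and
$p_0=\frac12-a\epsilon$. As $\eta\to0$, the vector
$Q_\eta=P_{p_0}-\frac\tau2(g+g')$ tends to the strictly positive pm
$Q_*+a\epsilon(-1,1,0,0)$. Therefore $H(P_{p_0})-H(Q_\eta)$ tends to
$H(P_{1/2})-H(Q_*)+a[\Delta_\epsilon(x)-\Delta_\epsilon(y)]$. Fix $\eta$ so small
that $Q_\eta$ is a pm and
\[
B(P_{p_0},\Ecal)\ge H(P_{p_0})-H(Q_\eta)>H(P_{1/2})-H(Q_*)\ge B(P_{1/2},\Ecal).
\]
The fibre of $P_p$ consists of pm's $P_p-sg-s'g'$ with $s,s'\ge0$. For $p=0$ it is a
single point, so $B(P_0,\Ecal)=0$. Hence the maximum of $B(P_p,\Ecal)$ over
$0\le p\le\frac12$ is attained at some $p\in(0,\frac12)$. Let $P=P_p$ and $Q=\Pi_P$.
The fibre of $P$ contains strictly positive pm's, so $\supp(Q)=Z$.

\emph{Step 2: $P$ is a local maximizer on $\Pcal(Z)$.} Let $\mu(R)=\sum_zR(z)f(z)$.
Being the minimum of $H$ over a fibre, $H(\Pi_R)$ is a convex function of $\mu(R)$.
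The point $\mu(P)=\mu(Q)$ lies in the relative interior of $\mu(\Pcal(Z))$, so
$R\mapsto H(\Pi_R)$ is Lipschitz near~$P$. For $R$ near $P$, let $R'$ arise from $R$
by moving the mass of the states $3$ and $4$ to the state~$1$. Then, with a
constant~$C$,
\[
B(R,\Ecal)-B(R',\Ecal)\le\sum_{z=3,4}\big[\beta_z(R(z))-\beta_z(0)+C\,R(z)\big].
\]
Near $P$ the right side is nonpositive, because $l_z(0+)=-\infty$. Moreover,
$B(R',\Ecal)\le B(P,\Ecal)$ by Step~1.

\emph{Step 3: $u=\Psi(P)$ is not critical.} One has $u=sg+s'g'$ with $s,s'>0$. Thus
$u(1)>u(2)>0$, and $p<\frac12$ implies $Q(1)<Q(2)$. Every strictly positive
$R\in\Ebar$ satisfies $\ip{l(R)}{g'-g}=0$, that is,
\begin{equation}\label{eq:sign}
\eta\,\big[l_1(R(1))-l_1(R(2))\big]=2\,\big[l_3(R(4))-l_3(R(3))\big].
\end{equation}
In particular, $Q(4)<Q(3)$.

Suppose that $u$ is critical, and let $(P',Q')$ be an optimal $u$-pair of length~$t$.
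Then $Q'$ is strictly positive, and $Q'\in\Ebar$ by Theorem~\ref{thm:general}. Since
$Q'(z)=tQ(z)$ for $z=3,4$, equation \eqref{eq:sign} gives $Q'(1)<Q'(2)$. Let $Q''$
arise from $Q'$ by exchanging the first two coordinates, and put $P''=Q''+tu$. Then
$(P'',Q'')$ is a $u$-pair with $H(Q'')=H(Q')$ and
\[
H(P'')-H(P')=\int_{Q'(1)}^{Q'(2)}\big[l_1(\xi+tu(1))-l_1(\xi+tu(2))\big]\,d\xi>0.
\]
This contradicts the optimality of $(P',Q')$.
\end{proof}

In general, a change of $\nu$ changes the divergence. One may instead keep $Z$ and
$B$ fixed. The generators are then determined up to constants and \emph{tilts}, which
replace $\beta_z(x)$ by $\beta_z(x)-r(z)x$ for some $r\in\Rb^Z$. In this situation,
too, uniqueness of the global maximizer implies the whole correspondence, and the
question can be decided locally.

\begin{theorem}\label{thm:fixed}
Fix $Z$ and arbitrary generators $\beta_z$. The following statements are equivalent,
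where each is required for all tilts and all $u\in\Rb_0^Z\setminus\{0\}$:
\begin{enumerate}
\item[(a)] There is only one stationary $u$-pair.
\item[(b)] The two problems are fully equivalent for every Bregman family.
\item[(c)] Conjecture~\ref{conj} holds.
\item[(d)] $B(\cdot,\Fcal_u)$ has only one global maximizer on $\Pcal_u^+$.
\item[(e)] For every stationary $u$-pair $(P,Q)$, the pm $P$ is a strict local
maximizer of $B(\cdot,\Fcal_u)$ on $\Pcal(\supp(u^+))$.
\end{enumerate}
\end{theorem}

\begin{proof}
The proof of Theorem~\ref{thm:main} shows (a)$\Rightarrow$(b), and
(b)$\Rightarrow$(c)$\Rightarrow$(d) holds as before. Under (a), the pm $P$ in (e) is
the unique maximizer on the open set $\Pcal_u^+$. So (a)$\Rightarrow$(e).

(d)$\Rightarrow$(a). Fix disjoint nonempty sets $S,T\subseteq Z$. Let $X$ be the set
of pm's with support $S\cup T$. Let $V$ be the set of those $u$ for which $u^+$ and
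$u^-$ are pm's with supports $S$ and~$T$. For $Q\in X$ there is a unique $c$ such
that $P(z)=e_z(l_z(Q(z))+c)$, $z\in S$, defines a pm on~$S$. This $c$ is positive and
continuous in $Q$. Hence $u=(P-Q)/\sum_{z\in T}Q(z)$ lies in $V$, and
\[
\Theta:X\to V\times\Rb,\qquad Q\mapsto\big(u,\ip{l(Q)}{u}\big)
\]
is continuous. A tilt $r$ leaves \eqref{eq:S1} unchanged and turns \eqref{eq:S2} into
$\ip{l(Q)}{u}=\lambda$, where $\lambda=\ip{r}{u}$. So the stationary $u$-pairs of the
tilt correspond to the points of $\Theta^{-1}(u,\lambda)$, and it suffices to show
that $\Theta$ is injective.

The optimal $u$-pair of the tilt maximizes $H(P)-H(Q)-\lambda t$. By (d) it is
unique, and so by \eqref{eq:param} and compactness it is continuous in $(u,\lambda)$.
Its second component defines a continuous map $\sigma:V\times\Rb\to X$ with
$\Theta\circ\sigma=\mathrm{id}$. Both spaces are homeomorphic to $\Rb^n$ with
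$n=|S|+|T|-1$. By invariance of domain \cite[Theorem~2B.3]{Hatcher}, a continuous
injection $\Rb^n\to\Rb^n$ has open image. The image of $\sigma$ is also closed, since
it equals $\{Q\in X:\sigma(\Theta(Q))=Q\}$. As $X$ is connected, $\sigma$ is onto,
and $\Theta$ is injective.

(e)$\Rightarrow$(a). Let $S=\supp(u^+)$. The case $|S|=1$ is trivial. Otherwise, let
$b$ be the restriction of $B(\cdot,\Fcal_u)$ to $\Pcal(S)$, and let $\Omega$ be the
relative interior of $\Pcal(S)$. At the boundary of $\Omega$ the fibres are single
points, so $b=0$ there. For $P\in\Omega$, Lemma~\ref{lem:closure} gives
$\supp(\Pi^u_P)=\supp(u)$, so $P\in\Pcal_u^+$ and $b(P)>0$. Let $w\in\Rb_0^Z$ be
small and supported in $S$. By~\eqref{eq:max}, $b(P+w)-b(P)$ lies between the values
of
\[
H(P+w)-H(P)-H(Q+w)+H(Q)
\]
at $Q=\Pi^u_P$ and at $Q=\Pi^u_{P+w}-w$. Thus $b$ is $C^1$ on $\Omega$, with
differential $w\mapsto\ip{l(P)-l(\Pi^u_P)}{w}$. The differential vanishes exactly at
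the first components of the stationary pairs.

The finite dimensional mountain pass theorem \cite[Theorem~II.1.1]{Struwe} states
that a $C^1$ function on $\Rb^n$ that tends to $+\infty$ at infinity and has two
strict local minimizers also has a critical point that is not a local minimizer. If
there were two stationary pairs, then by (e) this would apply to $1/b$ on $\Omega$,
which is diffeomorphic to $\Rb^{|S|-1}$. The resulting critical point would
violate~(e).
\end{proof}

Suppose that the $\beta_z$ are $C^2$ with $\beta_z''>0$. Implicit differentiation
of~\eqref{eq:S2} shows that the Hessian of $b$ at a stationary pair is
\[
w\mapsto\sum_{z\in S}\big[\beta_z''(P(z))-\beta_z''(Q(z))\big]w(z)^2
+\frac{\big(\sum_{z\in S}\beta_z''(Q(z))\,u(z)w(z)\big)^2}
{\sum_{z\in\supp(u)}\beta_z''(Q(z))\,u(z)^2}.
\]
For the statements of Theorem~\ref{thm:fixed} it is thus sufficient that all these
forms are negative definite, and necessary that they are negative semidefinite. When
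all generators agree, the assumption of Theorem~\ref{thm:main} is forced on half of
the unit interval:

\begin{corollary}
Let $|Z|\ge4$ and $\beta_z=\beta$ for all $z$. If the statements of
Theorem~\ref{thm:fixed} hold, then $\beta'$ is strictly concave on $(0,\frac12)$.
\end{corollary}

\begin{proof}
Let $0<\epsilon<y<x<\frac12$, and define $q\in(0,1-2x)$ by
$\beta'(1-2x)-\beta'(q)=\beta'(x)-\beta'(y)$. Put $P=(x,x,1-2x,0,\dots,0)$ and
$Q=(y,y,q,1-2y-q,0,\dots,0)$. For a tilt with $r(z)=\beta'(Q(z))$ on $\supp(Q)$, this
is a stationary $(P-Q)$-pair, hence the unique optimal one. Adding
$(\epsilon,-\epsilon,0,\dots,0)$ to both pm's shows that
$\Delta_\epsilon(x)<\Delta_\epsilon(y)$. Now apply Lemma~\ref{lem:Delta}.
\end{proof}

\section{Comparison to the classical case and to deformed logarithms}
\label{sec:classical}

Let $\beta_z(x)=x\ln(x/\nu(z))$, and scale $u$ so that $u^+$ and $u^-$ are pm's. Then
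\eqref{eq:S1} says that $P$ and $Q$ are proportional on $\supp(u^+)$. Hence $P=u^+$
and $Q=(1-t)u^++tu^-$, and \eqref{eq:S2} becomes
\[
\ln\frac{t}{1-t}=\overline D(u)\triangleq\sum_{z\in\supp(u)}u(z)\ln\frac{|u(z)|}{\nu(z)}.
\]
So $\Phi(u)=u^+$ and $\Bbar(u)=\ln(1+\exp\overline D(u))$, and
Theorem~\ref{thm:main} recovers the correspondence of~\cite{MR}. The critical points
of $B(\cdot,\Ecal)$ are called projection points in~\cite{Rauh}. The quasi-critical
points of~\cite{Rauh} satisfy a further condition, which involves only
$\supp(\Pi_P)$ or $\supp(u)$, respectively. By Lemma~\ref{lem:critical}, these two
sets agree under the bijection.

The classical argument solves \eqref{eq:S1} in closed form. Lemma~\ref{lem:compare}
shows that uniqueness depends only on the strict concavity of the logarithm.
Concavity is also built into the deformed logarithms
$\ln_\phi(x)=\int_1^x d\xi/\phi(\xi)$ of Naudts~\cite{Naudts}, where $\phi$ is
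positive and nondecreasing. Only the values of a generator on $[0,1]$ matter, so the
condition at $+\infty$ can always be arranged. Theorem~\ref{thm:main} therefore
applies to $l_z=\ln_\phi$ whenever $\phi$ is strictly increasing,
$\int_0^1d\xi/\phi(\xi)=\infty$ and $\int_0^1\xi\,d\xi/\phi(\xi)<\infty$. Examples
are
\[
\frac{x^{\alpha-1}-1}{\alpha-1}\quad(0<\alpha<1),\qquad
\frac{x^\kappa-x^{-\kappa}}{2\kappa}\quad(0<\kappa<1),\qquad
\ln\frac{2x}{1+x},
\]
which belong to the Tsallis, Kaniadakis and Bose--Einstein entropies. Different
states $z$ may use different logarithms.

Two questions are not addressed here. The first is to find the inequality conditions
for directions that leave $\supp(u)$, which are known in the classical
case~\cite{Matus,Rauh}. The second is to decide for which generators the assumption
$\supp(\Pi_P)=Z$ can be dropped from Proposition~\ref{prop:concave}.
Theorem~\ref{thm:main} needs no such assumption.

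\begin{thebibliography}{10}

\bibitem{AH} Y.~Alexandr and S.~Ho\c sten: Maximum information divergence from linear
and toric models. arXiv:2308.15598.

\bibitem{Ay} N.~Ay: An information-geometric approach to a theory of pragmatic
structuring. Ann. Probab. 30 (2002), 416--436.

\bibitem{Danskin} J.~M.~Danskin: The theory of max-min, with applications. SIAM J.
Appl. Math. 14 (1966), 641--664.

\bibitem{Hatcher} A.~Hatcher: Algebraic Topology. Cambridge University Press, 2002.

\bibitem{Matus} F.~Mat\'u\v s: Optimality conditions for maximizers of the information
divergence from an exponential family. Kybernetika 43 (2007), 731--746.

\bibitem{MR} F.~Mat\'u\v s and J.~Rauh: Maximization of the information divergence
from an exponential family and criticality. In: Proc. IEEE International Symposium on
Information Theory, 2011.

\bibitem{Naudts} J.~Naudts: Estimators, escort probabilities, and $\phi$-exponential
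families in statistical physics. J. Inequal. Pure Appl. Math. 5 (2004).
arXiv:math-ph/0402005.

\bibitem{Rauh} J.~Rauh: Finding the maximizers of the information divergence from an
exponential family. IEEE Trans. Inform. Theory 57 (2011), 3236--3247.

\bibitem{RM} J.~Rauh and F.~Mat\'u\v s: Maximizing the Bregman divergence from a
Bregman family. Kybernetika 56 (2020), 875--885. Numbering as in arXiv:2001.08813.

\bibitem{Struwe} M.~Struwe: Variational Methods. Fourth edition. Springer, 2008.

\end{thebibliography}

\end{document}
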